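# Bayesian Linear Regression with Vanishing or Unbounded Conditional Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study posterior contraction in Hellinger distance for linear regression with normal heteroskedastic errors, when the conditional standard deviation need not be bounded away from zero or infinity. The covariates have an arbitrary distribution on $[0,1]^d$. The standard deviation is $|w_0|^{\kappa_0}$, where $\kappa_0\neq0$ is unknown and $w_0$ is almost surely nonzero and Hölder of unknown order $\alpha>0$. For one fixed multilevel spline prior with rounded Gaussian weights, we bound the posterior risk by an explicit effective dimension divided by the sample size. Under a polynomial margin condition on the small values of $|w_0|$, this bound is locally minimax up to one logarithm, for every design and every $w_0$.

Over margin classes with unrestricted design, the posterior attains the exact minimax rate, which changes form at margin exponent two. For a standard deviation bounded away from zero and infinity, the rate is $n^{-\alpha/(2\alpha+d)}$ with no logarithmic factor. If the design density is bounded above and below, $\alpha>1$, and $w_0$ crosses zero with nonvanishing gradient, this classical rate remains attainable exactly when $d\le2$. We find the optimal rate for $d\ge3$, and the same posterior attains it.

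**Keywords:** Bayesian linear regression, conditional heteroskedasticity, vanishing variance, margin condition, adaptation, minimax rate, multilevel spline prior.

## 1 Introduction

We consider the model $Y=X'\beta_0+\sigma_0(X)\xi$, where $\xi$ is standard normal and independent of $X\in[0,1]^d$, and the function $\sigma_0$ is unknown. Asymptotic theory for this model usually keeps $\sigma_0$ between two positive constants. This excludes familiar specifications, such as a standard deviation proportional to $|x'\beta_0|$ or a variance inversely proportional to a covariate, whenever these quantities come arbitrarily close to zero. The purpose of this paper is to find the optimal Hellinger rates without such bounds, and a prior that attains them adaptively.

Our starting point is Zhao (2015). Theorem 4.1 of that paper uses the hierarchical Gaussian spline prior of de Jonge and van Zanten (2012) and gives, at best, the rate $(n/\log n)^{-\alpha/(2\alpha+d)}$. It requires $\sigma_0$ to lie between two known positive constants, $\beta_0$ to lie in a known compact set, and $\alpha$ to be an integer below the order of the splines. Related Bayesian results include the rates of Hu (2010), the consistency theorem of Pelenis (2014) and the Bernstein–von Mises theorem of Norets (2015). Jeong and Ghosal (2021) treated sparse regression with a strictly positive variance function.

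In other models, adaptation without logarithmic loss was obtained by Hoffmann et al. (2015) and Gao and Zhou (2016). Norets and Petterson (2026) obtained it for conditional densities whose square root is smooth jointly in $(x,y)$ and bounded away from zero, and they lose a logarithm without positivity. Their classes consist of bounded densities, so they do not cover a normal density whose scale tends to zero. Tree priors and spatial adaptation were studied by Castillo and Ročková (2021) and Ročková and Rousseau (2021), and adaptation to intrinsic dimension by Tang et al. (2024).

Two frequentist papers are close to our question. Ray and Schmidt-Hieber (2016) derived pointwise rates near small function values in a one-dimensional white noise version of variance estimation, with an estimator that uses the smoothness. Baraud and Chen (2020) bounded the Hellinger risk of $\rho$-estimators in one-parameter exponential families under arbitrary design. They obtained minimax rates up to a logarithm in a suitable parametrization, and showed that the rates can change with the parametrization.

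We assume that $\sigma_0=|w_0|^{\kappa_0}$, with $w_0\in C^\alpha$ nonzero almost surely. Theorem 4.1 bounds the posterior squared Hellinger risk by a multiple of $D_n/n$, where $D_n$ is an explicit sum over resolution levels. Theorem 4.2 shows that the largest term of the same sum, divided by $n$, is a local lower bound for every procedure. Together they give the exact squared minimax rates below. Here margin exponent $\gamma$ means $P(|w_0(X)|\le t)\lesssim t^\gamma$, and a regular design has a density bounded away from zero and infinity.

| Design | Condition on $w_0$ | Squared rate |
|---|---|---|
| arbitrary | $\gamma>2$ | $n^{-2\alpha/(2\alpha+d)}$ |
| arbitrary | $\gamma=2$ | $n^{-2\alpha/(2\alpha+d)}(\log n)^{d/(2\alpha+d)}$ |
| arbitrary | $\gamma<2$ | $n^{-\alpha\gamma/(\alpha\gamma+d)}$ |
| regular | $\alpha\le1$, $\gamma\ne2d/(2\alpha+d)$ | $n^{-2\alpha/(2\alpha+d)}\vee n^{-\alpha\gamma/d}$ |
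| regular | $\alpha>1$, crosses zero with nonzero gradient | $n^{-2\alpha/(2\alpha+d)}\vee n^{-\alpha/(\alpha+d-1)}$ |

One prior attains all of them. It does not depend on $n$, $\alpha$, $\gamma$, $\kappa_0$ or the design. The setting of Zhao (2015) is a special case of the first row.

The proofs use several known ideas. Summability of the square roots of prior weights goes back to Barron and Cover (1991), Walker (2004) and Zhang (2006). Our use of a second sample follows Vapnik and Chervonenkis (1971) and Catoni (2007). Adaptive dyadic partitions and quantized tree expansions come from Birman and Solomjak (1967) and Cohen et al. (2001). The lower bound uses the method of Assouad (1983). The margin condition, and the distinction between the two kinds of design, are borrowed from classification; see Audibert and Tsybakov (2007).

Section 2 gives the notation and the model, and Section 3 the facts about splines that we need. Section 4 contains the prior and the results, and Section 5 concludes. Lemmas, proofs and auxiliary theorems are in the Appendix.

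## 2 General model setup

### 2.1 Notation

Let $\mathcal X=[0,1]^d$ and let $G$ be a Borel probability measure on $\mathcal X$. For $\eta=(\beta,\sigma)$, let $f_{x\eta}$ be the density of $N(x'\beta,\sigma^2(x))$, and put
$$
d_H^2(\eta,\eta_0)=\int\!\!\int\Big(\sqrt{f_{x\eta}(y)}-\sqrt{f_{x\eta_0}(y)}\Big)^2dy\,dG(x).
$$
The same formula defines the distance between any two conditional densities.

Let $k$ be the largest integer strictly below $\alpha$. The norm $\|w\|_{C^\alpha}$ is the maximum of the supremum norms of the partial derivatives of order at most $k$ and of the $(\alpha-k)$-Hölder constants of those of order $k$.

We write $\mathcal Q_j$ for the partition of $\mathcal X$ into $2^{jd}$ dyadic cubes of side $2^{-j}$. The sides are half-open, except that the last interval in each coordinate is closed. The letters $c,C$ denote positive constants that may change from line to line. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided inequalities up to such constants.

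### 2.2 The model and its effective dimension

We observe $n\ge2$ independent pairs $(X_i,Y_i)$ with $X_i\sim G$ and
$$
Y_i\mid X_i\sim N\big(X_i'\beta_0,\sigma_0^2(X_i)\big).
$$
Since $G$ is arbitrary, one covariate may be constant. We use a product prior $\Pi=\Pi_\beta\times\Pi_\sigma$, and write $\Pi_n$ for the posterior and $E_0$ for expectation under the truth. There are two assumptions.

**(A1)** For some $m_1>0$ and all $0<\varepsilon\le1$, $\ \Pi_\beta(\|\beta-\beta_0\|_2\le\varepsilon)\ge(\varepsilon/2)^{m_1}$.

**(A2)** $\sigma_0=|w_0|^{\kappa_0}$, where $\kappa_0\ne0$, $G(w_0=0)=0$, and $\|w_0\|_{C^\alpha}\le L$ for some $\alpha>0$ and $L\ge1$.

Every prior with a continuous positive density on $\mathbb R^d$ satisfies (A1), uniformly over bounded sets of $\beta_0$. In (A2), the values $\kappa_0=1,\ 1/2,\ -1/2$ cover a smooth standard deviation, variance and precision, respectively. The function $w_0$ may change sign.

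Put $\tau_j=2^{-j\alpha}$ and $\psi_j(y)=1\wedge(\tau_j/y)^2$. For $Q\in\mathcal Q_j$ let
$$
D_Q=1\wedge n\int_Q\psi_j(w_0)\,dG,
$$
and define
$$
D_{n,j}=\sum_{Q\in\mathcal Q_j}D_Q,\qquad D_n=\sum_{j\ge0}D_{n,j},\qquad D_n^*=\max_{j\ge0}D_{n,j}. \tag{1}
$$
The maximum exists because $D_{n,j}\to0$ as $j\to\infty$. Roughly, $D_{n,j}$ counts the cubes of level $j$ on which the sample can detect a change of size $\tau_j$ in $w_0$. We call $D_n$ the effective dimension, and write $D_n(w)$ when $w$ replaces $w_0$.

## 3 Preliminaries on splines

### 3.1 Tensor-product splines with dyadic knots

For an integer $q\ge2$, let $\mathcal S_j$ be the space of tensor-product splines of order $q$ on $\mathcal X$, with simple interior knots at the multiples of $2^{-j}$. Let $(B_{jk})_k$ be its B-spline basis, with boundary knots of multiplicity $q$. The spaces are nested, $B_{jk}\ge0$, and $\sum_kB_{jk}=1$. On a cube of $\mathcal Q_j$, all but $q^d$ of the functions $B_{jk}$ vanish. The approximation and stability properties that we use are stated in Theorem C.1.

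### 3.2 Splines indexed by trees

A tree is a finite set $T$ of dyadic cubes that contains $\mathcal X$ and the parent of each of its other members. A tree is determined by recording, in breadth-first order, which children of each member belong to it. Hence there are at most $2^{2^dN}$ trees with $N$ members. Let
$$
I(q,T)=\{(j,k):\ B_{jk}\text{ does not vanish identically on some }Q\in T\cap\mathcal Q_j\}.
$$
Then $|I(q,T)|\le q^d|T|$.

## 4 Adaptive posterior contraction results

### 4.1 Multilevel spline prior

The prior $\Pi_\sigma$ is generated in three steps.

1. Draw an order $q\ge2$ and a tree $T$ with probability proportional to $\exp(-6q^d|T|)$.
2. Independently, draw two independent rational numbers $a$ and $\kappa$. Each is distributed as $k/l$, where $(k,l)\in\mathbb Z\times\{1,2,\dots\}$ has probability proportional to $(1+|k|)^{-3}l^{-3}$.
3. Draw independent standard normal variables, and round them to the nearest integers to obtain weights $Z_{jk}$. Set
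$$
W=\sum_{(j,k)\in I(q,T)}2^{-aj}Z_{jk}B_{jk},\qquad \sigma=|W|^\kappa,
$$
with the convention that $\sigma(x)=1$ where $W(x)=0$.

Rounding does not limit the accuracy of approximation, because each level can correct the error left by the preceding one.

**Theorem 4.1** *Assume (A1) and (A2). There is a constant $C$, depending only on $d,\alpha,L,\kappa_0,m_1$, such that for every $G$ and every $n\ge2$,*
$$
E_0\int d_H^2(\eta,\eta_0)\,d\Pi_n(\eta)\le C\,\frac{D_n}{n}. \tag{2}
$$
*If the weights are not rounded, then (2) holds with $D_n\log n$ in place of $D_n$.*

By Markov's inequality, (2) gives $E_0\Pi_n\big(d_H>M\sqrt{D_n/n}\big)\le C/M^2$ for all $M>0$. By Lemma A.1, the posterior with rounded weights is consistent under (A1) and (A2) as soon as $\int|\log\sigma_0|\,dG<\infty$.

### 4.2 A local lower bound

**Theorem 4.2** *Assume (A2), let $\delta>0$, and put*
$$
\mathcal N=\{w:\ \|w-w_0\|_{C^\alpha}\le\delta,\ \ G(w=0)=0,\ \ D_n(w)\le5D_n(w_0)\}.
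$$
*Let $P_w$ be the law of the sample under $\eta_w=(\beta_0,|w|^{\kappa_0})$. There is $c>0$, depending only on $d,\alpha,\kappa_0,\delta$, such that every possibly randomized estimator $\hat f$ of the conditional density satisfies*
$$
\sup_{w\in\mathcal N}P_w\Big(d_H^2(\hat f,\eta_w)\ge c\,\frac{D_n^*(w_0)}{n}\Big)\ge\frac14 .
$$
*If $w_0\ge0$, the supremum may be restricted to $w\ge w_0$.*

The estimator may depend on $G,\beta_0,\kappa_0,\alpha$ and $w_0$. A draw from a posterior is a randomized estimator, so the bound applies to every prior.

The upper bound $CD_n(w_0)/n$ holds uniformly over the same set $\mathcal N$. Suppose now that the margin condition
$$
G(|w_0|\le t)\le At^\gamma\quad\text{for all }t>0 \tag{3}
$$
holds for some $A\ge1$ and $\gamma>0$. Then $D_n\lesssim D_n^*\log n$ by Lemma A.1. Thus, at every pair $(w_0,G)$ satisfying (A2) and (3), the bound (2) is locally minimax up to a factor $\log n$.

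Some control of the small values of $|w_0|$ is necessary. For uniform $G$ and $w_0\equiv\tau_j$ with $2^{jd}\asymp n$, we have $D_n^*\asymp n$. So no procedure is uniformly consistent over the positive functions in a Hölder ball.

### 4.3 Exact minimax rates

In this subsection $\beta_0$ and $\kappa_0\ne0$ are fixed, (A1) holds, and the weights are rounded. We call $\varepsilon_n$ the *exact rate* over a class of pairs $(w_0,G)$ if the following two statements hold for all large $n$.

- The left side of (2) is at most $C\varepsilon_n^2$, uniformly over the class.
- For every estimator $\hat f$, the supremum over the class of $P(d_H(\hat f,\eta_0)\ge c\varepsilon_n)$ is at least $1/4$.

The first corollary also covers designs of low intrinsic dimension $r$. For $r=d$ it places no restriction on the support of $G$.

**Corollary 4.3** *Let $\alpha,\gamma>0$, $A\ge1$, $r\in\{1,\dots,d\}$, and let $L$ be sufficiently large. Consider all pairs $(w_0,G)$ that satisfy (A2) and (3), and for which, for every $j$, at most $A2^{jr}$ cubes of $\mathcal Q_j$ have positive $G$-measure. The exact rate over this class is given by*
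$$
\varepsilon_n^2=\begin{cases}
n^{-2\alpha/(2\alpha+r)},&\gamma>2,\\
n^{-2\alpha/(2\alpha+r)}(\log n)^{r/(2\alpha+r)},&\gamma=2,\\
n^{-\alpha\gamma/(\alpha\gamma+r)},&\gamma<2.
\end{cases}
$$

Under the assumptions of Theorem 4.1 of Zhao (2015), $\sigma_0$ belongs to $C^\alpha$ and is bounded away from zero. We may then take $\kappa_0=1$, $\gamma=3$ and $r=d$. This gives the rate $n^{-\alpha/(2\alpha+d)}$, with no logarithm, no restriction on $\alpha$, and no known bounds on $\sigma_0$ or $\beta_0$.

Call $G$ *regular* if it has a Lebesgue density on $\mathcal X$ that is bounded away from zero and infinity. For such designs and $\alpha\le1$, the critical margin exponent is smaller than two.

**Corollary 4.4** *Let $G$ be regular, $0<\alpha\le1$, $\gamma>0$ and $\gamma\neq2d/(2\alpha+d)$. Let $A$ and $L$ be sufficiently large. Over all $w_0$ satisfying (A2) and (3), the exact rate is given by*
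$$
\varepsilon_n^2=n^{-2\alpha/(2\alpha+d)}\vee n^{-\alpha\gamma/d}.
$$

**Corollary 4.5** *Let $G$ be regular and $\alpha>1$. Let $w_*\in C^\alpha$ have a zero in the interior of $\mathcal X$, and suppose that $\nabla w_*\ne0$ at every zero of $w_*$ in $\mathcal X$. For all sufficiently small $\delta>0$, the exact rate over $\{w_0:\|w_0-w_*\|_{C^\alpha}\le\delta\}$ is given by*
$$
\varepsilon_n^2=\begin{cases}n^{-2\alpha/(2\alpha+d)},&d\le2,\\ n^{-\alpha/(\alpha+d-1)},&d\ge3.\end{cases}
$$

The second expression is the rate familiar from the estimation of a smooth boundary (Korostelev and Tsybakov, 1993). With three or more covariates, the cubes along the zero set of $w_0$ dominate the risk.

## 5 Conclusions

Under (A2), the Hellinger risk in the heteroskedastic normal linear model is controlled from above and below by the quantities in (1). One spline prior adapts to the smoothness, the power $\kappa_0$, the design and the behaviour of $w_0$ near its zeros. It attains the exact minimax rates over the classes of Section 4.3.

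For a general pair $(w_0,G)$ satisfying (3), a factor $\log n$ may remain between our two bounds. We do not know whether the additional logarithm for unrounded weights is necessary. All our results assume normal errors and concern the joint Hellinger loss. They make no claim about efficient estimation of $\beta_0$.

## A Useful lemmas

**Lemma A.1** *Assume (A2).*

*(i) $D_n\gtrsim\log n$, with a constant depending only on $\alpha$ and $L$.*

*(ii) Under (3), $D_{n,j}\lesssim n\,\omega(\tau_j)$, where $\omega(t)$ equals $t^2$, $t^2\log(e/t)$ or $t^\gamma$ according as $\gamma>2$, $\gamma=2$ or $\gamma<2$. Moreover $D_n\lesssim D_n^*\log n$. The constants depend only on $\alpha,L,A,\gamma$.*

*(iii) If $\int|\log\sigma_0|\,dG<\infty$, then $D_n=o(n)$.*

**Proof of Lemma A.1**

Since $y\mapsto1\wedge y$ is subadditive and $\psi_j(w_0)\ge\tau_j^2/L^2$, we have $D_{n,j}\ge L^{-2}(1\wedge n\tau_j^2)$. This proves (i) and shows that $D_n^*\ge L^{-2}$.

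Under (3),
$$
\int\psi_j(w_0)\,dG=\int_0^1G\big(|w_0|<\tau_j/\sqrt s\big)\,ds\le\int_0^1\big(1\wedge A\tau_j^\gamma s^{-\gamma/2}\big)\,ds\lesssim\omega(\tau_j).
$$
In particular, for large $C$ the levels $j>C\log n$ contribute at most $1$ to $D_n$. This proves (ii).

Finally, $D_n/n\le\sum_j\big\{(2^{jd}/n)\wedge\int\psi_j(w_0)\,dG\big\}$ and $\sum_j\psi_j(y)\lesssim1+\log_+(1/|y|)$. Dominated convergence gives (iii). ∎

The next two lemmas take the place of entropy bounds in the supremum norm, which do not control $d_H$ when $\sigma_0$ approaches zero. Put
$$
m_\eta(x)=\frac{x'(\beta-\beta_0)}{\sigma_0(x)},\qquad u_\eta(x)=\log\frac{\sigma(x)}{\sigma_0(x)}.
$$
Under $\eta$ and given $X_i$, the variable $\xi_i=(Y_i-X_i'\beta_0)/\sigma_0(X_i)$ has law $N(m_\eta(X_i),e^{2u_\eta(X_i)})$. Also $d_H^2(\eta,\eta_0)=\int H(m_\eta,u_\eta)\,dG$, where
$$
H(m,u)=2-\frac{2}{\sqrt{\cosh u}}\exp\Big\{-\frac{m^2}{4(1+e^{2u})}\Big\}\le2\wedge\frac{m^2+u^2}{2}. \tag{4}
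$$

Let $\bar y$ be obtained by clipping $y$ to $[-1,1]$ and then rounding toward zero to a multiple of $1/n$. We call $(\bar m,\bar u)$ the *pattern* of $(m,u)$. For a pattern put
$$
\Delta=|\bar m|\vee|\bar u|,\qquad \ell=\Delta^2\,1\{\Delta\ge8/n\}.
$$
By (4),
$$
H(m,u)\le2(\Delta+1/n)^2\le3\ell+162/n^2. \tag{5}
$$

**Lemma A.2** *There is a universal $c_1>0$ with the following property. For each pattern there is a positive measurable function $g$ such that*
$$
\int g\,dN(0,1)\le e^{-c_1\ell},\qquad\int\frac1g\,dN(m,e^{2u})\le e^{-c_1\ell}
$$
*for all $(m,u)$ with that pattern.*

**Proof of Lemma A.2**

If $\Delta<8/n$, take $g=1$. Otherwise we find a set $E$, depending only on the pattern, whose probability $P(E)$ under $N(m,e^{2u})$ exceeds its standard normal probability $p_0$ by at least $c\Delta$. Let $\xi$ be standard normal. There are three cases.

- If $\bar u\ge\Delta/8$, take $E=\{|y|>1\}$. Shifting a centred normal law decreases the mass of a symmetric interval, so $P(E)\ge P(|\xi|>e^{-\Delta/8})$.
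- If $\bar u<\Delta/8$ and $|\bar m|\ge\Delta/8$, take $E=\{\bar my>0\}$. Here $u<1$, so $P(E)\ge P(\xi<\Delta/(8e))$.
- Otherwise $\bar u=-\Delta$ and $|m|\le\Delta/8+1/n\le\Delta/4$. Take $E=\{|y|\le1\}$. Then $P(E)\ge P(|\xi|\le(1-\Delta/4)e^\Delta)\ge P(|\xi|\le1+\Delta/2)$.

In each case the gap is at least $c\Delta$ for a universal $c>0$. Put $t=c\Delta/2$ and $g=\exp\{t(1_E-p_0-t)\}$. By Hoeffding's lemma, both integrals are at most $\exp(t^2/8-t^2)$. ∎

Let $R_\eta=\prod_if_{X_i\eta}(Y_i)/f_{X_i\eta_0}(Y_i)$ and $\Lambda=-\log\int R_\eta\,d\Pi(\eta)$. For a function $F$ of the parameters and hyperparameters, Jensen's inequality gives
$$
\int F\,d\Pi_n\le\Lambda+\log\int e^{F}R_\eta\,d\Pi. \tag{6}
$$

**Lemma A.3** *Let $\Pi=\sum_\nu\pi_\nu\Pi^\nu$ be a countable mixture of probability measures. Suppose that $\Pi^\nu$ is carried by a set on which, for any $2n$ points where $w_0\neq0$, the array of patterns of $(m_\eta,u_\eta)$ at these points takes at most $M_\nu$ values. Then, with a universal constant,*
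$$
nE_0\int d_H^2(\eta,\eta_0)\,d\Pi_n\lesssim1+E_0\Lambda+\log\sum_\nu\sqrt{\pi_\nu}+E_0\int\log M_\nu\,d\Pi_n .
$$

**Proof of Lemma A.3**

We may assume that the right side is finite. Let $\tilde X_1,\dots,\tilde X_n$ be a sample from $G$ independent of the data. Write $\ell_\eta(x)$ for the value of $\ell$ at $(m_\eta(x),u_\eta(x))$. Put $c_2=\log(2-e^{-c_1})\in(0,c_1]$ and
$$
U=\sum_\nu\frac{\pi_\nu}{M_\nu}\int\exp\Big\{2c_2\sum_i\ell_\eta(\tilde X_i)\Big\}R_\eta\,d\Pi^\nu(\eta).
$$

Condition on both samples of covariates. Their patterns divide the carrier of $\Pi^\nu$ into at most $M_\nu$ cells $\mathcal C$. On a cell, $\ell_\eta$ takes a common value $\ell_{\mathcal C}$ at each of the $2n$ points. Let $g=\prod_ig_i(\xi_i)$, where $g_i$ is given by Lemma A.2 for the pattern at $X_i$. The Cauchy–Schwarz inequality, applied to $g$ and $g^{-1}\int_{\mathcal C}R_\eta\,d\Pi^\nu$, yields
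$$
E_0\Big[\Big(\int_{\mathcal C}R_\eta\,d\Pi^\nu\Big)^{1/2}\,\Big|\,X,\tilde X\Big]\le\Pi^\nu(\mathcal C)^{1/2}\exp\Big\{-c_1\sum_i\ell_{\mathcal C}(X_i)\Big\}.
$$
By subadditivity of the square root,
$$
E_0\sqrt U\le\sum_\nu\sqrt{\frac{\pi_\nu}{M_\nu}}\;E_0\sum_{\mathcal C}\Pi^\nu(\mathcal C)^{1/2}\prod_ie^{c_2\ell_{\mathcal C}(\tilde X_i)-c_1\ell_{\mathcal C}(X_i)}. \tag{7}
$$

Exchanging $X_i$ and $\tilde X_i$ changes neither the joint law of the covariates nor the partition into cells. We may therefore average over the $2^n$ possible exchanges. The $i$th factor then becomes
$$
\tfrac12\big(e^{c_2\tilde y-c_1y}+e^{c_2y-c_1\tilde y}\big),\qquad y=\ell_{\mathcal C}(X_i),\quad\tilde y=\ell_{\mathcal C}(\tilde X_i).
$$
This is a convex function of $(y,\tilde y)\in[0,1]^2$. It is at most $1$ at the four corners, and hence on the whole square. Since $\sum_{\mathcal C}\Pi^\nu(\mathcal C)^{1/2}\le\sqrt{M_\nu}$, (7) gives $E_0\sqrt U\le\sum_\nu\sqrt{\pi_\nu}$. Thus $E_0\log U\le2\log\sum_\nu\sqrt{\pi_\nu}$.

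Now apply (6) with $F=2c_2\sum_i\ell_\eta(\tilde X_i)-\log M_\nu$. The posterior is independent of the second sample, so
$$
2c_2\,nE_0\int\!\!\int\ell_\eta\,dG\,d\Pi_n\le E_0\Lambda+E_0\log U+E_0\int\log M_\nu\,d\Pi_n .
$$
The claim follows from (5). ∎

The last two lemmas hold for rounded and for unrounded weights. In both, $q$ is the smallest integer with $q\ge\alpha+1$.

**Lemma A.4** *Let $\|w_0\|_{C^\alpha}\le L$, let $T$ be a tree with $N$ members, and let $|a-\alpha|\le1/N$. Given $(q,T,a)$, with prior probability at least $e^{-CN}$,*
$$
|W-w_0|\le C_0\tau_j\ \text{ on }Q,\qquad\text{for all }j\text{ and all }Q\in T\cap\mathcal Q_j. \tag{8}
$$
*The constants $C$ and $C_0\ge1$ depend only on $d,\alpha,L$.*

**Proof of Lemma A.4**

Write $I=I(q,T)$. Only levels $j<N$ occur in $T$, and for these $\tau_j/2\le2^{-aj}\le2\tau_j$. By Theorem C.1 there are $s_j\in\mathcal S_j$ with $\|s_j-w_0\|_\infty\le C\tau_j$.

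Set $V_{-1}=0$ and proceed recursively for $0\le j<N$. Let $\theta_{jk}$ be the B-spline coefficients of $2^{aj}(s_j-V_{j-1})\in\mathcal S_j$. Put $\zeta_{jk}=Z_{jk}$ if $(j,k)\in I$, and $\zeta_{jk}=\theta_{jk}$ otherwise. Define
$$
V_j=V_{j-1}+2^{-aj}\sum_k\zeta_{jk}B_{jk}=s_j+2^{-aj}\sum_k(\zeta_{jk}-\theta_{jk})B_{jk}.
$$
Let $E_j$ be the event that $|Z_{jk}-\theta_{jk}|\le1$ for all $k$ with $(j,k)\in I$. On $E_j$ we have $\|V_j-s_j\|_\infty\le2\tau_j$.

It follows that $\|s_j-V_{j-1}\|_\infty\le C\tau_j$ on $E_{j-1}$. For $j=0$ this bound always holds. By the stability part of Theorem C.1, it implies $\max_k|\theta_{jk}|\le C_1$, with $C_1$ independent of $j$. The $\theta_{jk}$ depend only on the weights of earlier levels, and $\inf_{|\theta|\le C_1}P(|Z_{jk}-\theta|\le1)>0$. Successive conditioning gives $P(\bigcap_jE_j)\ge c^{|I|}\ge e^{-CN}$.

On $\bigcap_jE_j$, all weights indexed by $I$ are bounded by $C_1+1$. Let $x\in Q\in T\cap\mathcal Q_j$. Since $T$ contains the ancestors of $Q$, every $(l,k)$ with $l\le j$ and $B_{lk}(x)\ne0$ belongs to $I$. Therefore
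$$
|W(x)-V_j(x)|\le2(C_1+1)\sum_{l>j}\tau_l\lesssim\tau_j .
$$
Since $\|V_j-w_0\|_\infty\lesssim\tau_j$, this proves (8). ∎

The next proof chooses the tree after conditioning on the covariates. This avoids the Kullback–Leibler divergence integrated over $G$, which can be infinite when $W$ and $w_0$ have different zeros.

**Lemma A.5** *Under (A1) and (A2), $E_0\Lambda\le CD_n$, where $C$ depends only on $d,\alpha,L,\kappa_0,m_1$.*

**Proof of Lemma A.5**

Condition on the covariates. Call $Q\in\mathcal Q_j$ *heavy* if
$$
\sum_{i:X_i\in Q}\Big(\frac{2C_0\tau_j}{w_0(X_i)}\Big)^2>1.
$$
Almost surely there are finitely many heavy cubes, and the parent of a heavy cube is heavy. Let $T$ be the tree consisting of $\mathcal X$ and all children of heavy cubes, and put $N=|T|$.

If $Q$ is heavy, the sum above is still at least $1$ after each term is truncated at $1$. Markov's inequality gives $P(Q\text{ is heavy})\le4C_0^2D_Q$. Hence
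$$
E_0N\le1+2^{d+2}C_0^2D_n. \tag{9}
$$

The members of $T$ that are not heavy partition $\mathcal X$. Let $j_i<N$ be the level of the one containing $X_i$, and put $e_i=2C_0\tau_{j_i}/|w_0(X_i)|$. Then
$$
e_i\le1,\qquad\sum_ie_i^2\le N,\qquad\tau_N\le|w_0(X_i)|\le L.
$$
In particular $\big|\log|w_0(X_i)|\big|\le CN$ and $\sigma_0(X_i)\ge e^{-C_2N}$ for some $C_2>0$.

Let $\mathcal B$ be the prior event on which the order and tree are $(q,T)$, (8) holds, and
$$
|a-\alpha|\le\frac1N,\qquad|\kappa-\kappa_0|\le\frac1{nN},\qquad\|\beta-\beta_0\|_2\le\frac{e^{-C_2N}}{\sqrt{nd}}.
$$
Using the denominators $N$ and $nN$, we see that the conditions on $a$ and $\kappa$ have probabilities at least $cN^{-6}$ and $c(nN)^{-6}$. With Lemma A.4 and (A1), this gives $-\log\Pi(\mathcal B)\lesssim N+\log n$.

Write $m_i=m_\eta(X_i)$ and $u_i=u_\eta(X_i)$. On $\mathcal B$ we have $m_i^2\le1/n$ and $|W(X_i)/w_0(X_i)-1|\le e_i/2$. Hence
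$$
|u_i|=\Big|\kappa\log\frac{W(X_i)}{w_0(X_i)}+(\kappa-\kappa_0)\log|w_0(X_i)|\Big|\lesssim e_i+\frac1n .
$$
The $u_i$ are thus bounded, and on $\mathcal B$,
$$
E_0[-\log R_\eta\mid X]=\sum_i\Big\{u_i+\frac{(1+m_i^2)e^{-2u_i}-1}{2}\Big\}\lesssim\sum_i(u_i^2+m_i^2)\lesssim N.
$$
Restrict the integral defining $\Lambda$ to $\mathcal B$ and apply Jensen's inequality. This gives $E_0[\Lambda\mid X]\lesssim N+\log n$. The lemma follows from (9) and Lemma A.1(i). ∎

## B Proofs of the theorems

### B.1 Proof of Theorem 4.1

We apply Lemma A.3. The value $\bar y$ is determined by the signs of $y-t$ for the $2n$ thresholds $t\in\{\pm1/n,\dots,\pm1\}$. At $2n$ given points, the values $\bar m_\eta$ are therefore determined by the signs of $4n^2$ affine functions of $\beta$. By Theorem C.2 they form at most $(21n^2)^d$ arrays.

*Rounded weights.* Let $\nu$ consist of $q,T,a,\kappa$ and the weights indexed by $I(q,T)$. Then $\nu$ determines $\sigma$, so we may take $M_\nu=(21n^2)^d$.

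The square roots of the probabilities in step 2 of the prior are summable. For a rounded standard normal variable $Z$, we have $\sum_zP(Z=z)^{1/2}=2.28\ldots<e$. The counts of Section 3.2 now give
$$
\sum_\nu\sqrt{\pi_\nu}\lesssim\sum_{q\ge2}\sum_{N\ge1}2^{2^dN}e^{-3q^dN}e^{q^dN}\le\sum_{q\ge2}\sum_{N\ge1}e^{-q^dN}<\infty. \tag{10}
$$
Lemmas A.3 and A.5 yield $nE_0\int d_H^2\,d\Pi_n\lesssim D_n+\log n$. Then (2) follows from Lemma A.1(i).

*Unrounded weights.* Let $\nu=(q,T,a,\kappa)$. The bound (10) still holds. If $\kappa=0$, then $\sigma\equiv1$. Otherwise $\bar u_\eta(x)$ is determined by the signs of $W(x)$ and of $W(x)\pm(e^t\sigma_0(x))^{1/\kappa}$, where $t$ ranges over the thresholds. At $2n$ points these are at most $10n^2$ affine functions of the weights. By Theorem C.2 we may take $M_\nu=(21n^2)^{d+q^d|T|}$.

Apply (6) with $F=q^d|T|$, and then Jensen's inequality with $E_0R_\eta=1$. We obtain
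$$
E_0\int q^d|T|\,d\Pi_n\le E_0\Lambda+\log\int e^{q^d|T|}\,d\Pi\lesssim D_n,
$$
since the prior integral is finite by the same count of trees. Thus $E_0\int\log M_\nu\,d\Pi_n\lesssim D_n\log n$, and Lemma A.3 completes the proof. ∎

### B.2 Proof of Theorem 4.2

*Step 1: disjoint perturbations.* Fix $j$ with $D_{n,j}=D_n^*$. Let $\phi:\mathbb R^d\to[0,1]$ be infinitely differentiable, equal to $1$ on $[0,1]^d$, and supported in $(-1/2,3/2)^d$. For $Q\in\mathcal Q_j$ with lower corner $2^{-j}k$, put $\phi_Q(x)=\phi(2^jx-k)$.

Splitting the indices $k$ into residue classes modulo $2$, we find a family $\mathcal F\subset\mathcal Q_j$ whose functions $\phi_Q$ have disjoint supports and for which
$$
\sum_{Q\in\mathcal F}D_Q\ge2^{-d}D_n^*.
$$
Discard the cubes with $D_Q=0$.

Let $\rho\in(0,1)$ be a small constant, to be chosen. The map $t\mapsto n\int1\wedge(t\phi_Q/w_0)^2\,dG$ is continuous and vanishes at $0$. At $t=\rho\tau_j$ it is at least $\rho^2D_Q$. So there is $t_Q\in(0,\rho\tau_j]$ such that $y_Q=t_Q\phi_Q/w_0$ satisfies
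$$
n\int(1\wedge y_Q^2)\,dG=\rho^2D_Q. \tag{11}
$$

*Step 2: choice of amplitudes.* Define
$$
K(y)=H(0,\kappa_0\log|1+y|),\qquad\Gamma(y)=\log(1/|y|)\,1\{|y|<1/2\},
$$
with $K(-1)=2$ and $\Gamma(0)=\infty$. Since $H(0,u)\asymp1\wedge u^2$, we have $K(y)\lesssim1\wedge y^2$ for all $y$, and $K(y)\gtrsim1\wedge y^2$ for $y\ge0$. Since $\Gamma$ is Lebesgue integrable,
$$
\int_{-1}^1\Gamma(1+zy)\,dz\lesssim1\{|y|>1/2\}\lesssim1\wedge y^2 .
$$

Put $H_Q(z)=\int K(zy_Q)\,dG$ and $\Gamma_Q(z)=\int\Gamma(1+zy_Q)\,dG$, and let $z$ be uniform on $[-1,1]$. By (11), the variable $nH_Q(z)/(\rho^2D_Q)$ is bounded above by a constant, and its mean is bounded below by a positive constant. It therefore exceeds a positive constant with probability bounded away from zero. The variable $n\Gamma_Q(z)/(\rho^2D_Q)$ has bounded mean. By Markov's inequality there is $z_Q\in[-1,1]$ with
$$
c\rho^2D_Q\le nH_Q(z_Q)\le C\rho^2D_Q,\qquad n\Gamma_Q(z_Q)\le C\rho^2D_Q, \tag{12}
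$$
where $c,C$ depend only on $\kappa_0$. If $w_0\ge0$, then $z_Q=1$ satisfies (12), and we make that choice. From now on write $H_Q=H_Q(z_Q)$.

*Step 3: the alternatives belong to $\mathcal N$.* For $b\in\{0,1\}^{\mathcal F}$ put
$$
w_b=w_0+\sum_{Q\in\mathcal F}b_Qz_Qt_Q\phi_Q.
$$
If $w_0\ge0$, then $w_b\ge w_0$. The derivatives of $w_b-w_0$ of order $k\le\alpha+1$ are bounded by $C\rho2^{j(k-\alpha)}$, so $\|w_b-w_0\|_{C^\alpha}\le C\rho$. Finiteness of the $\Gamma_Q(z_Q)$ gives $G(w_b=0)=0$.

For nonzero $y,y_0$ we claim that
$$
\sum_{l\ge0}\big(\psi_l(y)-4\psi_l(y_0)\big)_+\lesssim\Gamma(y/y_0). \tag{13}
$$
If $|y|\ge|y_0|/2$, every term vanishes. Otherwise, the terms with $\tau_l\ge|y_0|$ vanish. There are at most $1+\alpha^{-1}\log_2|y_0/y|$ terms with $|y|\le\tau_l<|y_0|$, each at most $1$. The remaining terms are dominated by a geometric series with bounded sum. This proves (13).

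Using $1\wedge(4s+t)\le4(1\wedge s)+t$ on each cube, and then (13) and (12), we get
$$
D_n(w_b)\le4D_n(w_0)+Cn\sum_{Q\in\mathcal F}\Gamma_Q(z_Q)\le(4+C\rho^2)D_n(w_0).
$$
Choose $\rho$, depending only on $d,\alpha,\kappa_0,\delta$, so small that all $w_b$ belong to $\mathcal N$ and all $nH_Q\le1/16$.

*Step 4: Assouad's argument.* Since the supports are disjoint,
$$
d_H^2(\eta_{w_b},\eta_{w_{b'}})=\sum_{Q\in\mathcal F}H_Q1\{b_Q\ne b_Q'\}.
$$
If $b$ and $b'$ differ only at $Q$, the total variation distance between $P_{w_b}$ and $P_{w_{b'}}$ is at most $\sqrt{nH_Q}\le1/4$.

Let $b$ be uniformly distributed, and let $\hat b$ index an alternative nearest to $\hat f$ in $d_H$. Then $P(\hat b_Q\ne b_Q)\ge3/8$ for every $Q$. Put $S=\sum_QH_Q$. The loss $d_H^2(\eta_{w_{\hat b}},\eta_{w_b})$ is at most $S$ and has mean at least $3S/8$. Hence it is at least $S/8$ with probability at least $1/4$. On that event, the triangle inequality gives $d_H^2(\hat f,\eta_{w_b})\ge S/32$. Finally, $S\gtrsim D_n^*/n$ by (12). ∎

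### B.3 Proof of Corollary 4.3

Choose $J\ge1$ with $2^{Jr}\asymp n\varepsilon_n^2$. In each of the three cases, $\omega(\tau_J)\asymp\varepsilon_n^2$. By Lemma A.1(ii),
$$
D_n\lesssim\sum_{j\le J}2^{jr}+n\sum_{j>J}\omega(\tau_j)\lesssim n\varepsilon_n^2 .
$$
Theorem 4.1 gives the upper bound.

For the lower bound, let $\lambda$ be the uniform probability measure on $[0,1/2)\times[0,1]^{r-1}\times\{0\}^{d-r}$, and let $x^*=(1,0,\dots,0)$. Let $\chi\ge0$ be a smooth function that vanishes on $[0,1/2]$ and has $\chi(1)=1$. Take
$$
w_0(x)=f(x_1)+\chi(x_1),\qquad G=g\lambda+\Big(1-\int g\,d\lambda\Big)\delta_{x^*},
$$
where
$$
(f,g)=\begin{cases}
(1,\ 1),&\gamma>2,\\
\big(\tau_J^{1/2+x_1},\ \tau_J^{1+2x_1}\log(1/\tau_J)\big),&\gamma=2,\\
(\tau_J,\ \tau_J^\gamma),&\gamma<2.
\end{cases}
$$

The norms $\|w_0\|_{C^\alpha}$ are bounded uniformly in $J$, because $\tau^{1/2}\log^k(1/\tau)$ is bounded on $(0,1]$ for each $k$. In each case $\int g\,d\lambda\le1$ and $\int_{f\le t}g\,d\lambda\le t^\gamma$. For $\gamma=2$ both facts follow from $(f^2)'=-2g$. Since $w_0(x^*)\ge1$, (3) holds with $A=1$. At most $2^{jr}$ cubes of $\mathcal Q_j$ have positive $G$-measure.

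On the support of $\lambda$ we have $g\psi_J(w_0)\asymp\omega(\tau_J)$. There are $2^{Jr-1}$ cubes of $\mathcal Q_J$ with $\lambda$-measure $2^{1-Jr}$. Therefore
$$
D_{n,J}\gtrsim2^{Jr}\wedge n\omega(\tau_J)\asymp n\varepsilon_n^2.
$$
Apply Theorem 4.2 with $\delta=1$ and alternatives $w\ge w_0$. These inherit (3), and they have norm at most $L$ if $L$ is large enough. ∎

### B.4 Proof of Corollary 4.4

Put $p=d/(2\alpha+d)$ and $t_n=n^{-\alpha/d}$. Summing two geometric series gives
$$
\sum_{j\ge0}\big(2^{jd}\wedge s\tau_j^2\big)\lesssim s^p\qquad(s>0). \tag{14}
$$
Since $\alpha\le1$, the oscillation of $w_0$ on a cube of $\mathcal Q_j$ is $O(\tau_j)$. So $\psi_j(w_0)=\tau_j^2/(|w_0|\vee\tau_j)^2$ varies on that cube by at most a constant factor, and
$$
D_{n,j}\asymp\int\big(2^{jd}\wedge n\psi_j(w_0)\big)\,dG. \tag{15}
$$

By (14), the sum of the integrands over $j$ is $O(n^p|w_0|^{-2p})$. Where $|w_0|<t_n$, it is also $O\big(n\{1+\log(t_n/|w_0|)\}\big)$, as one sees by splitting the sum at $\tau_j=t_n$ and $\tau_j=|w_0|$. Integrating over dyadic ranges of $|w_0|$ and using (3), we obtain for $\gamma\neq2p$
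$$
D_n\lesssim n^p\big(1+t_n^{\gamma-2p}\big)+nt_n^\gamma\asymp n^p+nt_n^\gamma\asymp n\varepsilon_n^2 .
$$

For the lower bound with $\gamma>2p$, take $w_0=1$. Then (15) gives $D_n^*\gtrsim n^p$. For $\gamma<2p$, take $w_0(x)=\|x\|_2^{d/\gamma}$. This function is in $C^\alpha$ because $d/\gamma>\alpha$, and $G(w_0\le t)\asymp t^\gamma$ for $t\le1$. At a level with $2^{jd}\asymp n$, (15) gives $D_{n,j}\gtrsim nt_n^\gamma$. Now apply Theorem 4.1, and Theorem 4.2 with alternatives $w\ge w_0$. ∎

### B.5 Proof of Corollary 4.5

By compactness, $\mathcal X$ can be divided into finitely many cubes such that, on each, either $|w_*|$ or one of the $|\partial_iw_*|$ is bounded below by a positive constant. For small $\delta$ the same holds uniformly for all $w_0$ in the class. By Fubini's theorem, $\{|w_0|\le t\}$ has Lebesgue measure at most $Ct$. Thus (A2) holds, and (3) holds with $\gamma=1$.

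Put $p=d/(2\alpha+d)$ and $p'=(d-1)/(\alpha+d-1)$. We have $p'\le p$ if and only if $d\le2$. By Theorems 4.1 and 4.2, it suffices to show that
$$
D_n(w_0)\lesssim n^p+n^{p'}\lesssim D_n^*(w_*)
$$
uniformly over the class. Write $h=2^{-j}$.

*Upper bound.* A cube of $\mathcal Q_j$ that meets $\{|w_0|\le h\}$ lies in $\{|w_0|\le Ch\}$, because $w_0$ is Lipschitz. So there are $O(h^{1-d})$ such cubes. By Lemma A.1(ii) they contribute $O(h^{1-d}\wedge nh^\alpha)$ to $D_{n,j}$. The sum over $j$ is $O(n^{p'}+\log n)$.

On each remaining cube, $|w_0|>h$ and $|w_0|$ varies by at most a constant factor. By (14), the total contribution of these cubes to $D_n$ is at most a constant times
$$
\int\sum_{j:\,2^{-j}<|w_0(x)|}\Big(2^{jd}\wedge\frac{n\tau_j^2}{w_0^2(x)}\Big)dx\lesssim\int\big(n^p|w_0|^{-2p}\wedge n|w_0|^{2\alpha-2}\big)\,dx.
$$
Splitting into dyadic ranges of $|w_0|$ bounds this by a constant times
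$$
\sum_{k\ge0}\big(n^p2^{k(2p-1)}\wedge n2^{-k(2\alpha-1)}\big).
$$
If $p<1/2$, the sum is $O(n^p)$. If $p\ge1/2$, then $d\ge3$. In that case the first expression is nondecreasing in $k$, the second decreases geometrically, and they agree when $2^k=n^{1/(2\alpha+d-2)}$. The sum is then $O\big(n^{(d-1)/(2\alpha+d-2)}\log n\big)$, which is $o(n^{p'})$ because $\alpha>1$.

*Lower bound.* Since $w_*$ is bounded and $G$ is regular, $D_{n,j}(w_*)\gtrsim h^{-d}\wedge nh^{2\alpha}$. Hence $D_n^*(w_*)\gtrsim n^p$, which is enough for $d\le2$.

Let $d\ge3$. After relabelling the coordinates, $\partial_1w_*\ne0$ at an interior zero. The implicit function theorem gives an open box $O\subset(0,1)^{d-1}$ and a continuous $\varphi:O\to(0,1)$ with $w_*(\varphi(z),z)=0$. We have $\psi_j(w_*)=1$ on the strip $|x_1-\varphi(z)|\le ch^\alpha$.

For small $h$, the box $O$ contains at least $ch^{1-d}$ dyadic cubes $Q'$ of side $h$. The part of the strip in each column $[0,1]\times Q'$ has $G$-measure at least $ch^{d-1+\alpha}$. Applying the subadditivity of $y\mapsto1\wedge y$ within each column, we find
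$$
D_{n,j}(w_*)\gtrsim h^{1-d}\big(1\wedge nh^{d-1+\alpha}\big).
$$
Taking $h\asymp n^{-1/(\alpha+d-1)}$ gives $D_n^*(w_*)\gtrsim n^{p'}$. ∎

## C Auxiliary theorems

**Theorem C.1** (de Boor, 2001; Schumaker, 2007, Chapter 12) *Let $0<\alpha<q$. There is a constant $C$, depending only on $q,d,\alpha$, such that for all $j\ge0$, all $w\in C^\alpha([0,1]^d)$ and all coefficients $\theta_k$,*
$$
\inf_{s\in\mathcal S_j}\|w-s\|_\infty\le C2^{-j\alpha}\|w\|_{C^\alpha},\qquad\max_k|\theta_k|\le C\Big\|\sum_k\theta_kB_{jk}\Big\|_\infty .
$$

**Theorem C.2** *Any $M$ affine functions on $\mathbb R^k$ generate at most $(2M+1)^k$ sign vectors in $\{-,0,+\}^M$.*

This is the standard count of faces of a hyperplane arrangement. It follows by induction, since the maximal number $F(M,k)$ satisfies $F(M,k)\le F(M-1,k)+2F(M-1,k-1)$ and $F(0,k)=F(M,0)=1$.
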